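# Delayed Clamping Gives Optimal Mean Field Bounds for Classical and Quantum Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst case error of the naive mean field approximation to the log-partition function. For a pairwise model on $n$ binary variables whose squared interaction strengths sum to $F\ge1$, it is $\Theta(F\log(1+n/F))$. The best earlier bound in these parameters was $O(\sqrt{nF})$. For quantum models on qubits, the same order holds when $F\le n$, and the order is $\sqrt{nF}$ beyond that. On $D$-regular graphs, this lowers the error of product states from $D^{-1/3}$ to $D^{-1/2}$, which we show is optimal. We then prove that $\Theta(\varepsilon^{-2})$ random sites are necessary and sufficient to estimate the free energy of a dense quantum model within $\varepsilon$, at any temperature and any fixed order of interaction. The main argument clamps sites in random order and gives each site a deliberately out-of-date conditional marginal.

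## 1 INTRODUCTION

Markov random fields (MRFs) describe a joint distribution through local interactions, and quantum Boltzmann machines (Amin et al., 2018) do the same for quantum states. In both cases, inference and learning depend on a log-partition function that is intractable in general. The simplest approximation is *naive mean field* (MF), which restricts the variational principle to product distributions or product states. Its error is the smallest KL divergence from a product to the model.

We ask how large this error can be for a pairwise model on $n$ sites whose squared edge strengths sum to $F$. For Ising models, a series of papers reduced the bound to $O(n^{2/3}F^{1/3})$ (Jain et al., 2019) and then to $O(\sqrt{nF})$ (Augeri, 2021). These bounds are tight when $F$ is of order $n$. To our knowledge, the correct order was not known for $F\ll n$, which is the range where the approximation is useful.

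Less is known for quantum models. Brandão and Harrow (2016) bounded the energy error per edge on a $D$-regular graph by $O((d^2\log d/D)^{1/3})$, where $d$ is the dimension of a site. The same cube root appears in the best bound for estimating the ground energy of a dense quantum model from a random submodel. There, $O(\varepsilon^{-3})$ sites are known to suffice, whereas the answer for classical constraint satisfaction is $\Theta(\varepsilon^{-2})$ (Bei and Wu, 2026).

We close these gaps. For fixed $d$, our results are as follows.

- The MF error of a classical or quantum pairwise model is $O(F\log(1+n/F))$ when $F\le n$, and is always $O(\sqrt{nF})$ (§4.1). Nothing is assumed about the graph, the signs or the singleton potentials. For a dense model with interactions of size $O(1/n)$, the bound falls from $O(\sqrt n)$ to $O(\log n)$. We give matching examples for every $F\ge1$ (§5.1).
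- On $D$-regular graphs, the error per edge is $O(D^{-1/2})$ relative to the interaction strength, at every temperature. The exponent is optimal for qubits (§5.2).
- The free energy of a dense quantum model, including its ground energy, has vertex sample complexity $\Theta(\varepsilon^{-2})$ (§6).

The proof of the first result starts from a familiar construction: clamp the sites one at a time, and give each site its marginal conditioned on the earlier outcomes. This yields a random product state that loses no entropy on average. We instead let each site see only the first *half* of the earlier outcomes. The delay creates a surplus of entropy. That surplus is made up of the same conditional informations that control the loss in energy, and it pays for nearly all of that loss.

### 1.1 Related Work

Basak and Mukherjee (2017) showed that the MF error of Ising and Potts models is $o(n)$ when $F=o(n)$. Quantitative versions were given by Jain et al. (2018a, 2019) and Augeri (2021). Eldan (2020) proved bounds that depend on the spectrum of the interactions, and these can be better than ours for strong interactions of low rank. Bounds nearly linear in $F$ were known under additional assumptions: for nearly regular ferromagnets (Deb and Mukherjee, 2023) and for strongly log-concave models (Lacker et al., 2024). Bravyi et al. (2022) and Bergamaschi (2023) extended the method of Brandão and Harrow to free energies.

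Conditioning on random variables to remove correlations is due to Montanari (2008), Barak et al. (2011) and Raghavendra and Tan (2012). Brandão and Harrow (2016) carried it out with quantum measurements. Our entropy surplus is a truncated form of the dual total correlation, which Austin (2020) related to mixtures of products.

Jain et al. (2018b) proved that classical free energies have polynomial vertex sample complexity. For quantum ground energies, Bergamaschi (2023) obtained $O(\varepsilon^{-6}\log(1/\varepsilon))$. Bei and Wu (2026) improved this to $O(\varepsilon^{-3})$, and obtained $\Theta(\varepsilon^{-2})$ for the optimum over product states.

## 2 PRELIMINARIES AND NOTATION

There are $n\ge2$ sites, each with space $\mathbb C^d$, where $d\ge2$. A *state* $\rho$ is a positive semidefinite matrix of trace one. Its marginal on a set $B$ of sites is $\rho_B$, and its entropy is $S(\rho)=-\operatorname{tr}\rho\log\rho$. Logarithms are natural. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

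A *model* is a Hermitian matrix $K$, equal to minus the energy divided by the temperature. Its log-partition function and MF approximation are

$$
A(K)=\log\operatorname{tr}e^{K}=\max_\rho\,\{\operatorname{tr}K\rho+S(\rho)\},
$$

$$
A_M(K)=\max_{s_1,\dots,s_n}\Big\{\operatorname{tr}K(s_1\otimes\cdots\otimes s_n)+\sum_iS(s_i)\Big\},
$$

where each $s_i$ is a state of one site. The first maximum is attained by the Gibbs state $e^K/\operatorname{tr}e^K$. The *MF error* is $\Gamma(K)=A(K)-A_M(K)\ge0$. Its zero temperature version is

$$
\Gamma_0(K)=\lim_{\beta\to\infty}\frac{\Gamma(\beta K)}{\beta}=\lambda_{\max}(K)-\max_{s_1,\dots,s_n}\operatorname{tr}K(s_1\otimes\cdots\otimes s_n).
$$

A *pairwise* model has the form $K=\sum_iK_i+\sum_{i<j}K_{ij}$, where each term is Hermitian and acts on the sites named. We write

$$
w_{ij}=w_{ji}=\|K_{ij}\|,\qquad F=\sum_{i<j}w_{ij}^2 .
$$

The singleton terms $K_i$ are unrestricted.

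A model is *classical* if all its terms are diagonal. It is then an MRF with $d$ labels, both maxima are attained by diagonal states, and $A_M$ is the usual MF value. An Ising model with couplings $J_{ij}$ has $w_{ij}=|J_{ij}|$.

We use two standard forms of data processing (Watrous, 2018, Chapter 5). A measurement cannot increase the relative entropy $\mathrm{KL}(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$. Measuring $B$ cannot decrease the conditional entropy $S(\rho_{iB})-S(\rho_B)$.

### 2.1 Clamping a Site

For a classical model, to *clamp* a site is to draw its label from its marginal and condition on the result.

For a quantum model, fix finitely many unit vectors $v\in\mathbb C^d$ and probability weights $p_v$ such that

$$
\sum_vp_v\,(vv^*)^{\otimes r}=\frac{\sum_{\pi}P_\pi}{d(d+1)\cdots(d+r-1)},\qquad r=1,2,3, \tag{1}
$$

where $P_\pi$ runs over the permutations of the $r$ tensor factors. The right side is the average over the unit sphere, so such a family exists by Carathéodory's theorem. To clamp site $i$ of a state $\omega$ is to apply the measurement $\{d\,p_v\,vv^*\}$ there. Outcome $v$ has probability $d\,p_v\langle v|\omega_i|v\rangle$, and leaves the other sites in the state $\omega^v\propto\langle v|\omega|v\rangle$.

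In either case, the conditional states average to the original marginal. Hence *the marginal of any set of unclamped sites is a martingale* as other sites are clamped. To treat the cases together, put

$$
\kappa=2\ \text{ for classical models},\qquad \kappa=12d\ \text{ for quantum models}.
$$

## 3 THE EFFECT OF CLAMPING

We first show that if a site is correlated with other sites, then clamping it lowers their entropy. The quantum case uses the classical shadow estimator and its variance calculation (Huang et al., 2020).

**Lemma 1.** *Let $\omega$ be a state on a site $i$ and a set $B$ of other sites, diagonal in the classical case. If $v$ is the outcome of clamping $i$, then*

$$
\|\omega-\omega_i\otimes\omega_B\|_1^2\le\kappa\,\big(S(\omega_B)-\mathbb E\,S(\omega^v)\big).
$$

*Proof.* Let $\delta$ be the norm on the left, and let

$$
\mathcal I=S(\omega_B)-\mathbb E S(\omega^v)=\mathbb E\,\mathrm{KL}(\omega^v\|\omega_B).
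$$

In the classical case, $\mathcal I$ is the mutual information and the claim is Pinsker's inequality.

In the quantum case, put $y_v=(d+1)vv^*-I$. Then $\operatorname{tr}y_v=1$ and $\|y_v\|_1=2d-1$. By (1), every $d\times d$ matrix $M$ satisfies $\sum_vd\,p_v\langle v|M|v\rangle y_v=M$. It follows that

$$
\mathbb E[y_v\otimes\omega^v]=\omega,\qquad \mathbb E\,y_v=\omega_i .
$$

Choose a Hermitian $O$ with $\|O\|\le1$ and $\operatorname{tr}O(\omega-\omega_i\otimes\omega_B)=\delta$. Define a Hermitian matrix on $B$ by

$$
X_v=\operatorname{tr}_i\big[((y_v-\omega_i)\otimes I)\,O\big].
$$

Then $\mathbb EX_v=0$, $\ \mathbb E\operatorname{tr}\omega^vX_v=\delta$, and $\|X_v\|\le\|y_v-\omega_i\|_1\le2d$.

We next bound $\mathbb EX_v^2$. Let $M$ be Hermitian with traceless part $M_0$. Using (1) with $r=3$,

$$
\mathbb E\,|\operatorname{tr}M(y_v-\omega_i)|^2\le\mathbb E\,(\operatorname{tr}M_0y_v)^2=\frac{d+1}{d+2}\big(\operatorname{tr}M_0^2+2\operatorname{tr}\omega_iM_0^2\big)\le3\|M\|_2^2 .
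$$

The bound by $3\|M\|_2^2$ extends to every $M$, by splitting it into Hermitian and anti-Hermitian parts. Let $b$ be a unit vector on $B$, and let $c$ run over an orthonormal basis. Write $O_{cb}=\langle c|O|b\rangle$, a matrix on site $i$. Then

$$
\mathbb E\langle b|X_v^2|b\rangle=\sum_c\mathbb E\,|\operatorname{tr}O_{cb}(y_v-\omega_i)|^2\le3\sum_c\|O_{cb}\|_2^2=3\langle b|\operatorname{tr}_iO^2|b\rangle\le3d .
$$

Set $\theta=\delta/(6d)$. Since $\delta\le2$, we have $\|\theta X_v\|\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ therefore gives $\mathbb Ee^{\theta X_v}\preceq(1+3d\theta^2)I$. Measuring in an eigenbasis of $X_v$ and applying the classical variational formula for KL divergence gives

$$
\mathrm{KL}(\omega^v\|\omega_B)\ge\theta\operatorname{tr}\omega^vX_v-\log\operatorname{tr}\omega_Be^{\theta X_v}.
$$

Averaging and using Jensen's inequality, we obtain $\mathcal I\ge\theta\delta-3d\theta^2=\delta^2/(12d)$. ∎

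Now clamp the sites of a state $\rho$ in the order $1,2,\dots,n$. Let $\rho^t$ be the random state of the remaining sites after $t$ clamps. For an unclamped site $i$ and a set $B$ of other unclamped sites, write

$$
\Delta^t_{i,B}=\rho^t_{iB}-\rho^t_i\otimes\rho^t_B .
$$

A *schedule* is a sequence of integers $0\le u_1\le\dots\le u_n$ with $u_i<i$. It defines a random product state with factors $s_i=\rho_i^{u_i}$.

**Lemma 2.** *(a) We have $S(\rho)\le\sum_i\mathbb E\,S(\rho_i^{i-1})$.*

*(b) For any schedule, $\mathbb Es_i=\rho_i$. Moreover, for any set $e=\{i_1<\dots<i_k\}$, with $B_a=\{i_{a+1},\dots,i_k\}$,*

$$
\big\|\rho_e-\mathbb E[s_{i_1}\otimes\cdots\otimes s_{i_k}]\big\|_1\le\sum_{a=1}^{k-1}\mathbb E\,\big\|\Delta^{u_{i_a}}_{i_a,B_a}\big\|_1 .
$$

*Proof.* For (a), write $S(\rho)$ as the sum over $i$ of the conditional entropy of site $i$ given sites $1,\dots,i-1$. Measuring those sites cannot decrease this term, and turns it into $\mathbb ES(\rho_i^{i-1})$.

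The first claim of (b) is the martingale property. For the second, let

$$
T_a=\mathbb E\big[s_{i_1}\otimes\cdots\otimes s_{i_{a-1}}\otimes\rho^{u_{i_a}}_{i_aB_a}\big].
$$

Then $T_1=\rho_e$ and $T_k=\mathbb E[s_{i_1}\otimes\cdots\otimes s_{i_k}]$. The factors $s_{i_1},\dots,s_{i_a}$ are determined by the first $u_{i_a}$ outcomes, and $B_a$ is still unclamped at time $u_{i_{a+1}}$. The martingale property thus gives

$$
T_{a+1}=\mathbb E\big[s_{i_1}\otimes\cdots\otimes s_{i_a}\otimes\rho^{u_{i_a}}_{B_a}\big].
$$

Hence $T_a-T_{a+1}=\mathbb E[s_{i_1}\otimes\cdots\otimes s_{i_{a-1}}\otimes\Delta^{u_{i_a}}_{i_a,B_a}]$. Take trace norms and sum over $a$. ∎

## 4 NEW RESULTS FOR THE MEAN FIELD ERROR

### 4.1 Pairwise Models

**Theorem 3.** *For any classical or quantum pairwise model and any $\lambda\ge0$,*

$$
\Gamma(K)\le\lambda\log d+2\kappa F\sum_{t=1}^{\lfloor n/2\rfloor}\frac1{t+\lambda}.
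$$

*Proof.* Let $\rho$ be the Gibbs state. Put the sites in uniformly random order, and use the schedule $u_p=\lceil p/2\rceil-1$ for the site in position $p$. Expectations now include the order.

For $0\le t<n$, let $h_t$ be the expected entropy of a uniformly chosen unclamped site after $t$ clamps. Given the first $t$ sites and their outcomes, the site in any position $p>t$ is uniform among those remaining. So its expected entropy at time $t$ is $h_t$. Put $a_t=h_{t-1}-h_t$.

For $i<j$ and $1\le t<n$, let $\delta_{ij}(t)$ be the expected value of $\|\Delta^{t-1}_{i,\{j\}}\|_1$ when the $t-1$ clamped sites are chosen uniformly from those other than $i,j$. Apply Lemma 1 to the sites in positions $t$ and $t+1$, which form a uniform pair. With Jensen's inequality, this gives

$$
\sum_{i<j}\delta_{ij}(t)^2\le\binom n2\kappa\,a_t . \tag{2}
$$

In particular $a_t\ge0$. Also $\sum_ta_t\le h_0\le\log d$.

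*Entropy gained.* By Lemma 2(a), $S(\rho)\le\sum_ph_{p-1}$. Therefore

$$
\mathbb E\sum_iS(s_i)-S(\rho)\ \ge\ \sum_{p=1}^n\big(h_{\lceil p/2\rceil-1}-h_{p-1}\big)\ =\ \sum_{p=1}^n\ \sum_{t=\lceil p/2\rceil}^{p-1}a_t\ \ge\ \sum_{t\le n/2}t\,a_t . \tag{3}
$$

The last step holds because, for $t\le n/2$, the term $a_t$ occurs for each of $p=t+1,\dots,2t$.

*Energy lost.* By Lemma 2(b), the singleton terms have the correct expectations. Fix a pair $i,j$, let $p\le n-1$ be the smaller of their positions, and let $t=\lceil p/2\rceil\le n/2$. Each value of $p$ has probability $(n-p)/\binom n2\le2/n$, so each value of $t$ has probability at most $4/n$. Given the positions of $i$ and $j$, the first $t-1$ sites are uniform among the others. Lemma 2(b) now yields

$$
\|\rho_{ij}-\mathbb E[s_i\otimes s_j]\|_1\le\frac4n\sum_{t\le n/2}\delta_{ij}(t).
$$

Multiply by $w_{ij}$ and sum over pairs. By Cauchy–Schwarz and (2),

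$$
\operatorname{tr}K\rho-\mathbb E\operatorname{tr}K(s_1\otimes\cdots\otimes s_n)\le\frac4n\sum_{t\le n/2}\sqrt{F\binom n2\kappa a_t}\le\sum_{t\le n/2}\sqrt{8\kappa Fa_t}. \tag{4}
$$

*Combining the two.* The value $A_M(K)$ is at least the expected objective of our random product state. By (3), (4) and $\sum_ta_t\le\log d$,

$$
\Gamma(K)\le\lambda\log d+\sum_{t\le n/2}\Big(\sqrt{8\kappa Fa_t}-(t+\lambda)a_t\Big).
$$

Maximizing each summand over $a_t\ge0$ bounds it by $2\kappa F/(t+\lambda)$. ∎

**Corollary 4.** *For any pairwise model with $F>0$,*

$$
\Gamma(K)\le\min\Big\{\,2\kappa F(1+\log n),\quad F\log d+2\kappa F\log\Big(1+\frac n{2F}\Big),\quad 2\sqrt{\kappa nF\log d}\,\Big\}.
$$

*Proof.* Take $\lambda=0$, $\lambda=F$ and $\lambda=\sqrt{\kappa nF/\log d}$ in turn. For $\lambda>0$, the sum in Theorem 3 is at most $\log(1+n/(2\lambda))\le n/(2\lambda)$. ∎

For MRFs, the first bound is $4F(1+\log n)$, whatever the number of labels. For a quantum model on a $D$-regular graph with edge set $\mathcal E$ and $w_{ij}\le\beta$, the third bound gives

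$$
\frac{\Gamma(K)}{\beta|\mathcal E|}\le\sqrt{\frac{96\,d\log d}{D}} . \tag{5}
$$

### 4.2 Higher Order Models

For higher order terms we prove an analogue of the third bound, which is all that §6 requires. No delay is needed here.

**Theorem 5.** *Let $2\le k\le n$, let $K=\sum_iK_i+\sum_{|e|=k}K_e$, and let $F=\sum_e\|K_e\|^2$. Then*

$$
\Gamma(K)\le\frac23\,k^{3/2}\sqrt{\kappa\binom{n-1}{k-1}F\log d}.
$$

*Proof.* Clamp the Gibbs state in the order $1,\dots,n$, with $u_i=i-1$. Put $\delta_{i,B}=\mathbb E\|\Delta^{i-1}_{i,B}\|_1$. By Lemma 2(a), no entropy is lost. By Lemma 2(b) and Cauchy–Schwarz,

$$
\Gamma(K)\le\sqrt F\ \sum_{a=1}^{k-1}\Big(\sum_e\delta_{i_a,B_a}^2\Big)^{1/2}.
$$

Fix $a$, and fix a set $B$ of size $k-a$ with least element $b\ge2$. Lemma 1 and Jensen's inequality give

$$
\sum_{i<b}\delta_{i,B}^2\le\kappa\sum_{i<b}\big(\mathbb ES(\rho_B^{i-1})-\mathbb ES(\rho_B^i)\big)\le\kappa(k-a)\log d .
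$$

The number of sets $e$ with $(i_a,B_a)=(i,B)$ is $\binom{i-1}{a-1}\le\binom{b-2}{a-1}$. The sum of $\binom{b-2}{a-1}$ over all $B$ counts the sets $e$ with $i_{a+1}=i_a+1$, so it equals $\binom{n-1}{k-1}$. Hence

$$
\sum_e\delta_{i_a,B_a}^2\le\kappa(k-a)\binom{n-1}{k-1}\log d .
$$

Finally, $\sum_{a=1}^{k-1}\sqrt{k-a}\le\frac23k^{3/2}$. ∎

### 4.3 A Sharp Constant at Zero Temperature

Bound (5) applies to $\Gamma_0$ by taking a limit. For pairwise models we can also remove its logarithm, by expanding around the product vector of largest overlap with a top eigenvector. Such expansions come from Brueckner's theory in many-body physics (see Nesbet, 1958). Rounding by largest overlap has also been used for de Finetti theorems on symmetric states (Jeronimo et al., 2026).

**Theorem 6.** *For any pairwise model,*

$$
\Gamma_0(K)\le\frac{\sqrt{d-1}}2\sum_i\Big(\sum_{j\ne i}w_{ij}^2\Big)^{1/2}.
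$$

*In particular, on a $D$-regular graph with $w_{ij}\le1$, we have $\Gamma_0(K)/|\mathcal E|\le\sqrt{(d-1)/D}$.*

*Proof.* Let $\psi$ be a top eigenvector of $K$, and let $u$ be a unit product vector maximizing $|\langle u|\psi\rangle|$. Choose local orthonormal bases so that $u=|0\cdots0\rangle$, and scale $\psi$ so that $\langle u|\psi\rangle=1$.

For $z_1,\dots,z_n\in\mathbb C^{d-1}$, the overlap of $\bigotimes_i(|0\rangle+\sum_{a\ge1}\bar z_{ia}|a\rangle)$ with $\psi$ is

$$
p(z)=1+c^{\mathsf T}z+\tfrac12z^{\mathsf T}Cz+O(|z|^3).
$$

Here $c$ lists the amplitudes of $\psi$ on strings with one nonzero entry. The matrix $C$ is symmetric, has zero diagonal blocks, and lists the amplitudes on strings with two nonzero entries.

The choice of $u$ gives $|p(z)|^2\le\prod_i(1+|z_i|^2)$. Comparing first order terms shows that $c=0$. Comparing second order terms shows that $\operatorname{Re}z^{\mathsf T}Cz\le|z|^2$. Rotating the phase of $z$ and polarizing, we obtain $\|C\|\le1$. So the $d-1$ rows of $C$ belonging to one site have total squared norm at most $d-1$.

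Since $c=0$ and $K$ is pairwise,

$$
\lambda_{\max}(K)=\langle u|K|\psi\rangle=\langle u|K|u\rangle+\sum_{i<j}\sum_{a,b\ge1}\langle00|K_{ij}|ab\rangle\,C_{ia,jb}.
$$

Assign half of each term in the sum to site $i$ and half to site $j$. Apply Cauchy–Schwarz at each site, using $\sum_{a,b}|\langle00|K_{ij}|ab\rangle|^2\le w_{ij}^2$. ∎

## 5 MODELS THAT ATTAIN THE BOUNDS

### 5.1 Dependence on the Interaction Strength

Let $\Gamma_{\rm c}(n,F)$ and $\Gamma_{\rm q}(n,F)$ be the suprema of $\Gamma(K)$ over classical and over quantum pairwise models with $d=2$ and $\sum_{i<j}w_{ij}^2\le F$. We write $\asymp$ for equality up to absolute constant factors.

**Theorem 7.** *For all $n\ge2$ and $F\ge1$,*

$$
\Gamma_{\rm c}(n,F)\asymp F\log\Big(1+\frac nF\Big),\qquad
\Gamma_{\rm q}(n,F)\asymp\begin{cases}F\log(1+n/F),&F\le n,\\ \sqrt{nF},&F\ge n.\end{cases}
$$

*Proof.* Corollary 4 gives the upper bounds, except for classical models with $F\ge n$. There, a point mass at a most probable configuration shows that $\Gamma\le n\log2\le F\log(1+n/F)$.

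For the lower bounds, consider the critical Curie–Weiss model $K=\frac1m\sum_{i<j}x_ix_j$ on $x\in\{\pm1\}^m$. Its squared weights sum to less than $1/2$. A spin of mean $\mu_i$ has entropy at most $\log2-\mu_i^2/2$, and $\frac1m\sum_{i<j}\mu_i\mu_j\le\frac12\sum_i\mu_i^2$. Hence $A_M=m\log2$.

Let $g$ be a standard Gaussian. Using $\log\cosh y\ge y^2/2-y^4/12$,

$$
e^{\Gamma(K)}=e^{-1/2}\,\mathbb E\cosh^m\!\Big(\frac g{\sqrt m}\Big)\ge\frac{e^{-1/2}}{\sqrt{2\pi}}\int_{\mathbb R}e^{-y^4/(12m)}\,dy\ge e^{-0.21}\,m^{1/4}.
$$

So $\Gamma(K)\ge\frac1{20}\log m$ for $m\ge3$. This also holds for $m=2$, where $\Gamma(K)=\log\cosh\frac12$.

Suppose $1\le F\le n$. Take $r=\min\{\lfloor2F\rfloor,\lfloor n/2\rfloor\}$ disjoint copies of size $m=\lfloor n/r\rfloor$, and leave the other sites isolated. The squared weights sum to at most $F$, and MF errors add over components. Since $r\ge F/3$ and $m\ge\max\{2,n/(4F)\}$, the error is $\Omega(F\log(1+n/F))$. The case $F=n$ also supplies the classical lower bound for $F\ge n$, and the quantum one for $n\le F\le4n$.

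For $F\ge4n$, take $\lfloor n/2\rfloor$ disjoint pairs of qubits with $K_{ij}=-w\,\mathrm{SWAP}$, where $w=\sqrt{2F/n}$. On each pair, the antisymmetric vector gives $A\ge w$. Since $\operatorname{tr}[\mathrm{SWAP}(s\otimes s')]=\operatorname{tr}ss'\ge0$, we have $A_M\le2\log2\le w/2$. The total error is at least $\lfloor n/2\rfloor w/2=\Omega(\sqrt{nF})$. ∎

### 5.2 Dependence on the Degree

Take $K_{ij}=-\mathrm{SWAP}$ on the complete graph with $d$ sites. The totally antisymmetric vector has value $1$ on every edge, while product states have value at most $0$. Theorem 6 therefore holds with equality at $D=d-1$. So a vanishing error in (5) requires $D\gg d$, and $D\gg d\log d$ suffices.

The next example shows that the exponent of $D$ is correct when $d$ is fixed. The expectation in its proof is the standard one for depth one QAOA (see Farhi et al., 2022).

**Theorem 8.** *Let $n\ge128$ be a power of two, and let $D=n-1$. There is a model on the complete graph with $n$ qubits and $w_{ij}\le1$ such that*

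$$
\frac{\Gamma_0(K)}{|\mathcal E|}\ge\frac1{20\sqrt D},\qquad\text{and}\qquad\frac{\Gamma(\beta K)}{\beta|\mathcal E|}\ge\frac1{40\sqrt D}\quad\text{for all }\beta\ge\frac{56}{\sqrt D}.
$$

*Proof.* Let $J$ be the symmetric Sylvester–Hadamard matrix with its diagonal set to zero, so that $\|J\|\le\sqrt n+1$. With $Y,Z$ the Pauli matrices, put

$$
K_{ij}=\tfrac12J_{ij}(Z_iY_j+Y_iZ_j).
$$

In a product state, the means $y_i,z_i$ of $Y_i,Z_i$ satisfy $y_i^2+z_i^2\le1$. Its value is therefore

$$
\tfrac12z^{\mathsf T}Jy\le\tfrac14n(\sqrt n+1)\le0.55\,|\mathcal E|/\sqrt D .
$$

Now choose $\gamma\in(0,\pi/2)$ with $\sin\gamma=D^{-1/2}$. In the eigenbasis of the $Z_i$, define

$$
\psi=2^{-n/2}\sum_{x\in\{\pm1\}^n}\exp\Big(-\frac{\mathrm i\gamma}2\sum_{i<j}J_{ij}x_ix_j\Big)|x\rangle .
$$

Measuring $Z$ at all sites other than $j$ gives independent uniform signs $x_l$. Given these, $Y_j$ has mean $\sin(\gamma\sum_lJ_{lj}x_l)$. Hence

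$$
\langle\psi|J_{ij}Z_iY_j|\psi\rangle=\sin\gamma\,\cos^{D-1}\gamma=\frac{(1-1/D)^{(D-1)/2}}{\sqrt D}\ge\frac{e^{-1/2}}{\sqrt D}\ge\frac{0.6}{\sqrt D}.
$$

This proves the first claim. The second follows from $\Gamma(\beta K)\ge\beta\Gamma_0(K)-n\log2$. ∎

## 6 ESTIMATING THE FREE ENERGY FROM A SAMPLE OF SITES

A *dense model* of order $k\ge2$ has a term $K_e$ with $\|K_e\|\le1$ for each $k$-subset $e$ of $[n]$. Fix a temperature $\tau\ge0$. For $Q\subseteq[n]$ of size $q\ge k$, define

$$
f_Q=\max_{\rho\text{ on }Q}\Big\{\binom qk^{-1}\sum_{e\subseteq Q}\operatorname{tr}K_e\rho_e+\frac\tau qS(\rho)\Big\}.
$$

This is the negative free energy per site of the submodel on $Q$. At $\tau=0$ it is the negative of the normalized ground energy. The aim is to estimate $f_{[n]}$ by $f_Q$ for a random $Q$.

Let $m_Q$ be the same maximum over product states, and put $\eta_q=k^2\sqrt{d\log d/q}$. Apply Theorem 5 to the model $(q/\tau)\binom qk^{-1}\sum_{e\subseteq Q}K_e$, passing to the limit if $\tau=0$. This gives

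$$
0\le f_Q-m_Q\le3\eta_q . \tag{6}
$$

It remains to compare $m_Q$ with $m_{[n]}$. At $\tau=0$, the rate $q^{-1/2}$ for this step is due to Bei and Wu (2026). We give a proof that includes the entropy term and tracks the dimension.

For an ordered tuple of distinct sites, let $K_{i_1\dots i_k}$ be the corresponding term with its tensor factors in that order. Set it to zero if a site repeats. Define

$$
\tilde m_Q=\max_{(s_i)_{i\in Q}}\Big\{q^{-k}\sum_{i_1,\dots,i_k\in Q}\operatorname{tr}K_{i_1\dots i_k}(s_{i_1}\otimes\cdots\otimes s_{i_k})+\frac\tau q\sum_{i\in Q}S(s_i)\Big\}.
$$

A random tuple has a repeat with probability at most $k^2/(2q)$. Hence

$$
|\tilde m_Q-m_Q|\le k^2/(2q)\le\eta_q/2 . \tag{7}
$$

**Lemma 9.** *Let $V$ be a set of $N$ sites, and let $Q$ be a uniform $q$-subset of $V$, where $q\ge\max\{k,N/2\}$. Then*

$$
\mathbb E\,\tilde m_Q\le\tilde m_V+4k\sqrt{(k-1)\,d\log(2d)/q}.
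$$

*Proof.* Call a family $z=(z_i)_{i\in V}$ of positive semidefinite $d\times d$ matrices *admissible* if each trace is at most $2$ and the traces average to $1$. Consider the symmetric multilinear form

$$
P(z^1,\dots,z^k)=N^{-k}\sum_{i_1,\dots,i_k\in V}\operatorname{tr}K_{i_1\dots i_k}(z^1_{i_1}\otimes\cdots\otimes z^k_{i_k}).
$$

Write $\langle g,z\rangle=N^{-1}\sum_i\operatorname{tr}g_iz_i$. Admissible families $z^2,\dots,z^k$ determine a Hermitian family $g$ through $\langle g,\cdot\rangle=P(\cdot,z^2,\dots,z^k)$. Let $\mathcal G$ be the convex hull of all such $g$. It is compact and does not depend on $Q$.

Also let $\phi(M)=\max_s\{\operatorname{tr}Ms+\tau S(s)\}$, where $s$ runs over states of one site. For every $\tau$, this function is $1$-Lipschitz in the Frobenius norm.

*Extending an optimum from $Q$ to $V$.* Let $(s_i)$ attain $\tilde m_Q$. Put $x_i=(N/q)s_i$ for $i\in Q$, and $x_i=0$ otherwise. Then $x$ is admissible, and $P(x,\dots,x)$ is the first term in $\tilde m_Q$. Any family $t=(t_i)_{i\in V}$ of states is also admissible. Changing one argument at a time shows that

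$$
P(t,\dots,t)=P(x,\dots,x)+k\langle g,t-x\rangle\quad\text{for some }g\in\mathcal G .
$$

Since entropy is concave, the minimax theorem gives

$$
\begin{aligned}
\tilde m_V&\ge\max_t\min_{g\in\mathcal G}\Big\{P(x,\dots,x)+k\langle g,t-x\rangle+\frac\tau N\sum_{i\in V}S(t_i)\Big\}\\
&=\min_{g\in\mathcal G}\Big\{P(x,\dots,x)-k\langle g,x\rangle+\frac1N\sum_{i\in V}\phi(kg_i)\Big\}.
\end{aligned}
$$

For $i\in Q$ we have $k\operatorname{tr}g_is_i+\tau S(s_i)\le\phi(kg_i)$. Therefore

$$
\tilde m_Q-\tilde m_V\le\max_{g\in\mathcal G}\Big\{\frac1q\sum_{i\in Q}\phi(kg_i)-\frac1N\sum_{i\in V}\phi(kg_i)\Big\}. \tag{8}
$$

*Reduction to a linear problem.* The expectation of the right side can only increase if $Q$ is replaced by independent uniform sites $i_1,\dots,i_q$ (Hoeffding, 1963). To see this, draw the independent sites first and complete their distinct values uniformly to a $q$-set $Q$. Given $Q$, the expected vector of multiplicities is the indicator of $Q$, and the right side of (8) is convex in this vector.

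Let $E_1,\dots,E_{d^2}$ be an orthonormal basis of Hermitian matrices, and let $\xi_l,\xi_{la}$ be independent uniform signs. The vector contraction inequality (Maurer, 2016) states that, for an $L$-Lipschitz function $\Phi$,

$$
\mathbb E\max_g\sum_l\xi_l\Phi(g_{i_l})\le\sqrt2\,L\ \mathbb E\max_g\sum_{l,a}\xi_{la}\operatorname{tr}E_ag_{i_l}.
$$

Symmetrization followed by this inequality gives $\mathbb E\tilde m_Q-\tilde m_V\le2\sqrt2\,k\,\mathbb EW$, where

$$
W=\max_{g\in\mathcal G}\frac1q\sum_{l,a}\xi_{la}\operatorname{tr}E_ag_{i_l}.
$$

*Bounding $W$.* For $J=(j_2,\dots,j_k)\in V^{k-1}$, expand $K_{iJ}=\sum_aE_a\otimes K^a_{iJ}$. Then $\sum_a(K^a_{iJ})^2=\operatorname{tr}_1K_{iJ}^2\preceq dI$. Put

$$
R_J=\frac1q\sum_{l,a}\xi_{la}K^a_{i_lJ}.
$$

The objective in $W$ is linear, so it is maximized at a $g$ determined by admissible $z^2,\dots,z^k$. Writing $z_J=z^2_{j_2}\otimes\cdots\otimes z^k_{j_k}$, we have $W=\operatorname{avg}_J\operatorname{tr}R_Jz_J$. The numbers $\operatorname{tr}z_J$ average to $1$ and are at most $2^{k-1}$. For any $\theta>0$, Jensen's inequality thus gives

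$$
e^{\theta W}\le\operatorname{avg}_J\,(\operatorname{tr}z_J)\,e^{\theta\lambda_{\max}(R_J)}\le2^{k-1}\operatorname{avg}_J\operatorname{tr}e^{\theta R_J}.
$$

For fixed Hermitian matrices $M_b$, one has $\mathbb E\operatorname{tr}\exp(\sum_b\xi_bM_b)\le\operatorname{tr}\exp(\frac12\sum_bM_b^2)$ (Tropp, 2012). Hence $\mathbb E\operatorname{tr}e^{\theta R_J}\le d^{k-1}e^{\theta^2d/(2q)}$, and

$$
\mathbb EW\le\min_{\theta>0}\Big\{\frac{(k-1)\log(2d)}\theta+\frac{\theta d}{2q}\Big\}=\sqrt{\frac{2(k-1)\,d\log(2d)}q}.\qquad∎
$$

**Theorem 10.** *Consider any dense model, any $\tau\ge0$, and a uniform $q$-subset $Q$ of $[n]$ with $k\le q\le n$. For $0<\alpha<1$, with probability at least $1-\alpha$,*

$$
|f_Q-f_{[n]}|\le14k^2\sqrt{\frac{d\log d}q}+k\sqrt{\frac{8\log(2/\alpha)}q}.
$$

*So $O(k^4d\log d/\varepsilon^2)$ sites suffice for error $\varepsilon$ with probability $2/3$. For small $\varepsilon$ and sufficiently large $n$, any estimator based on the sampled submodel needs $\Omega(\varepsilon^{-2})$ sites.*

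*Proof.* Generate $Q$ through a chain of nested uniform subsets of $[n]$ with sizes $\min\{2^jq,n\}$, $j\ge0$. Apply Lemma 9 at each step. Using $\sqrt{k-1}\le k/2$ and $\log(2d)\le2\log d$,

$$
\mathbb E\tilde m_Q-\tilde m_{[n]}\le2\sqrt2\,\eta_q\sum_{j\ge0}2^{-j/2}\le10\eta_q .
$$

Together with (6) and (7), this gives $\mathbb Ef_Q\le f_{[n]}+14\eta_q$. In the other direction, restricting an optimal product state to $Q$ gives

$$
\mathbb Ef_Q\ge m_{[n]}\ge f_{[n]}-3\eta_q .
$$

Replacing one site of $Q$ by another changes a fraction $k/q$ of the terms. Evaluating both submodels on the same state shows that $f_Q$ changes by at most $2k/q$. Reveal the sampled sites one at a time. Two choices for the next site can be coupled, by transposing them, so that the final sets differ by at most one replacement. The Doob martingale of $f_Q$ thus has increments bounded by $2k/q$. Azuma's inequality gives

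$$
\Pr(|f_Q-\mathbb Ef_Q|>y)\le2\exp\big(-qy^2/(8k^2)\big),
$$

which proves the upper bound.

The lower bound is the usual reduction from estimating a coin. Take $K_e=(k^{-1}\sum_{i\in e}b_i)I$, where the $b_i$ are independent signs whose common mean is either $2\varepsilon$ or $-2\varepsilon$. Then $f_{[n]}=n^{-1}\sum_ib_i+\tau\log d$. For large $n$, an estimate within $\varepsilon$ distinguishes the two cases with constant advantage. The submodel depends on only $q$ signs, whose two laws have KL divergence $O(q\varepsilon^2)$. Pinsker's inequality then forces $q=\Omega(\varepsilon^{-2})$. ∎

At fixed small accuracy, the nearly linear dependence on $d$ is also needed for the estimator $f_Q$. With $k=2$, $\tau=0$ and $K_{ij}=-\mathrm{SWAP}$, every sample of size $2\le q\le d$ has $f_Q=1$. Theorem 6, however, gives $f_{[n]}\le\sqrt{(d-1)/(n-1)}$.

## 7 CONCLUSION

For binary pairwise models, classical or quantum, we have found the worst case MF error up to absolute constants for all $n$ and all $F\ge1$. The logarithm in the answer is forced by critical ferromagnets. Allowing quantum interactions changes the order only when $F$ exceeds $n$. The same method gives the optimal degree exponent for product states and the optimal dependence on accuracy for sampling dense quantum models.

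The bounds concern the global MF optimum, and do not guarantee that a local method such as coordinate ascent will find it. Two questions remain open here:

- Theorem 6 is exact at $D=d-1$ and has the right order in $D$ for qubits. We have not determined the joint dependence on $d$ and $D$ between these cases.
- For higher order models, we proved only a bound proportional to $\sqrt F$. We have not determined the worst case error for weak higher order interactions.
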